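# EXCEPTIONAL SETS IN THE SUBGRADIENT CRITERIA FOR CONVEXITY AND CONSTANCY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $H$ be a real Hilbert space of dimension at least two. We ask which sets $E\subset H$ may be ignored when a continuous function is tested for convexity by the monotonicity of its proximal subgradient. Suppose that $E$ is both an $F_\sigma$ and a $G_\delta$ set (a closed set, for instance). In the plane the answer is purely topological: $E$ may be ignored if and only if it does not contain uncountably many pairwise disjoint nondegenerate continua. If $E$ is also Haar null, a topological characterization holds in every dimension. In both cases these are exactly the sets that may be ignored in the subgradient test for constancy. From dimension three on, the nullity hypothesis cannot be dropped: there is a nonconvex locally Lipschitz function whose gradient is monotone off a closed nowhere dense set that separates no connected open set.

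*AMS subject classification:* 26B25, 49J52, 26B05, 54F15.

*Key words and phrases:* proximal subgradient, exceptional set, convexity, constancy, monotone operator, Suslinian set.

## 1. Introduction.

Many classical theorems that deduce the behavior of a function of one variable from its derivates allow a set of points at which nothing is assumed. Clarke, Stern and Wolenski [8] gave Hilbert space criteria for monotonicity, Lipschitz behavior, constancy and convexity in terms of proximal subgradients, the last of these extending a theorem of Poliquin [17]. They left open the question of admitting exceptional sets in several dimensions [8, Remark 4.2].

This article takes up that question for the convexity criterion. One might expect the answer to depend on the size or the smoothness of the exceptional set. For closed sets in the plane it depends on neither, and for closed null sets in any dimension it depends only on topology. A new obstruction appears for sets of positive measure in dimension three.

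Throughout, $H$ is a real Hilbert space with $\dim H\ge2$. A vector $\xi$ is a *proximal subgradient* of $f$ at $x$, written $\xi\in\partial^\pi f(x)$, if for some $\sigma>0$

$$f(y)-f(x)+\sigma\|y-x\|^2\ge\langle\xi,y-x\rangle$$

for all $y$ near $x$. Let $f$ be continuous on an open convex set $U$, let $E\subset H$, and suppose that

$$x,y\in U\setminus E,\quad \xi\in\partial^\pi f(x),\quad \eta\in\partial^\pi f(y)\ \Longrightarrow\ \langle\eta-\xi,y-x\rangle\ge0. \tag{1.1}$$

We call $E$ *negligible for convexity* if this always forces $f$ to be convex. Lower semicontinuity would not be enough here, since the value of $f$ at a single point of $E$ could then be lowered at will.

The method can be seen in a special case. Let $E$ be a totally disconnected compact subset of the plane, possibly of positive area, and let $f$ be smooth off $E$. By (1.1), its gradient extends to a monotone vector field on $U$. The square of the curl of a monotone planar field is dominated by a multiple of its Jacobian, so the curl is a locally square integrable function. Every circle can be approximated by simple polygons that miss $E$, and the circulation around such a polygon is zero. Hence the curl vanishes, and the field comes from a convex function $g$. Finally $f-g$ is locally constant off $E$, and therefore constant.

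Our main result, Theorem 4.5, determines how far this reasoning extends. It concerns sets $E$ that are both $F_\sigma$ and $G_\delta$. For such a set in the plane it states that

$$E\text{ is negligible for convexity}\iff E\text{ is Suslinian}. \tag{1.2}$$

Here *Suslinian* means that every family of pairwise disjoint nondegenerate continua in $E$ is countable; the term comes from continuum theory (Lelek [12]). Thus an arc of positive area and the Sierpiński gasket are negligible. The Sierpiński carpet and the product of a Cantor set with a segment are not. For Haar null sets in any $H$, the same theorem gives a characterization in which continua are replaced by local separators. The restriction on the Borel class is sharp, since (1.2) fails both for $F_\sigma$ sets and for $G_\delta$ sets (Remark 4.9).

In three dimensions a curve can wind around a vortex many times without meeting itself, and the argument above breaks down. So does the conclusion. In $R^n$, $n\ge3$, we construct a compact set that is not negligible for convexity, although a homeomorphism of $R^n$ carries it onto a set that is (Corollary 5.4). No topological characterization of all negligible closed sets is therefore possible there.

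The closest earlier work concerns functions that are only assumed to be *locally* convex off a closed set; see Tabor and Tabor [18], Pokorný [15], Pokorný and Rmoutil [16], and also [6], [19]. That problem behaves differently: a line is not removable, nor are certain totally disconnected compact planar sets [15]. Condition (1.1) also compares points on different sides of $E$. Exceptional sets for the Lipschitz property are studied in [9], [10] and [13]. To our knowledge, the sets that are negligible in (1.1) have not been characterized before.

Section 2 contains preliminary material, and §3 treats the constancy criterion. The characterization for convexity and its consequences, including a Dini derivate version, are in §4. The construction in dimension three and higher is given in §5.

## 2. Preliminaries.

DEFINITION 2.1. A set $E\subset H$ is *negligible for convexity* if, for every open convex $U\subset H$, every continuous $f:U\to R$ satisfying (1.1) is convex. It is *negligible for constancy* if, for every such $U$, every continuous $f:U\to R$ satisfying

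$$\partial^\pi f(x)\subset\{0\}\quad\forall x\in U\setminus E \tag{2.1}$$

is constant.

Both properties pass to subsets, and a set with either property has empty interior. The empty set has both, by the following result [8, Corollary 3.9 and Theorem 4.1].

THEOREM 2.2 (CLARKE–STERN–WOLENSKI). *Let $f$ be real valued and continuous on an open convex set $U\subset H$. If $\partial^\pi f(x)\subset\{0\}$ for all $x\in U$, then $f$ is constant. If $\partial^\pi f$ is monotone on $U$, then $f$ is convex.*

Where a continuous function is locally convex, $\partial^\pi f$ is the subdifferential $\partial f$ of convex analysis, and it is nonempty valued and locally bounded.

We shall also use a standard finite dimensional fact (see [3]). A maximal monotone operator on $R^n$ whose domain is dense in an open set $U$ is nonempty valued and locally bounded on $U$, and it is single valued and continuous at almost every point of $U$.

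LEMMA 2.3. *A set that is negligible for convexity is negligible for constancy.*

PROOF. Condition (2.1) implies (1.1), so $f$ is convex. Then $0\in\partial f(x)$ at every point of the dense set $U\setminus E$. All these points minimize $f$, which is therefore constant. ∎

LEMMA 2.4. *Let $E$ be both an $F_\sigma$ and a $G_\delta$ set. If every closed subset of $E$ is negligible for convexity, then so is $E$. The same holds for constancy.*

PROOF. Consider convexity first. The set $E$ has empty interior. Since $E$ and its complement are both $F_\sigma$, Baire's theorem shows that $E$ is nowhere dense. Let $f$ satisfy (1.1), let $A$ be the open set of points near which $f$ is convex, and put $F=U\setminus A$. By Theorem 2.2, $A$ contains the dense open set $G=U\setminus\bar E$.

We claim that $\partial^\pi f$ is monotone on $U\setminus(E\cap F)$. Let $x\ne y$ be in this set, let $\xi\in\partial^\pi f(x)$ and $\eta\in\partial^\pi f(y)$, and put $v=y-x$. If $x\in A$, choose $x_k=x+t_kv_k\in G$ with $t_k\downarrow0$ and $v_k\to v$, and choose $\xi_k\in\partial^\pi f(x_k)$. By convexity near $x$, the $\xi_k$ are bounded and $\langle\xi_k-\xi,v_k\rangle\ge0$ for large $k$. If $x\notin A$, then $x\notin E$, and we take $(x_k,\xi_k)=(x,\xi)$. In both cases

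$$\liminf\langle\xi_k,v\rangle\ge\langle\xi,v\rangle .$$

Using the direction $-v$ at $y$, we similarly obtain points $y_k\notin E$ tending to $y$ and bounded $\eta_k\in\partial^\pi f(y_k)$ with $\limsup\langle\eta_k,v\rangle\le\langle\eta,v\rangle$. Since $\langle\eta_k-\xi_k,y_k-x_k\rangle\ge0$, the claim follows.

Suppose that $F\ne\emptyset$. It is a Baire space covered by the two $F_\sigma$ sets $F\cap E$ and $F\setminus E$. Hence there is an open ball $B$ that meets $F$, with $\bar B\subset U$, such that $\bar B\cap F$ is either contained in $E$ or disjoint from $E$. In either case $\bar B\cap F\cap E$ is a closed subset of $E$, and $\partial^\pi f$ is monotone on its complement in $B$. So $f$ is convex on $B$, a contradiction. Thus $f$ is locally convex on $U$, and hence convex.

For constancy, let $A$ be the set of points near which $f$ is constant. Then $\partial^\pi f\subset\{0\}$ off $E\cap F$, and the preceding paragraph applies with "constant" in place of "convex". ∎

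The next lemma allows a monotone operator to be integrated along every segment. We identify an operator with its graph.

LEMMA 2.5. *Let $U$ be open and convex. Let $T\subset U\times H$ be monotone, and suppose that $T$ is nonempty valued and locally bounded on a dense open set $G\subset U$. Let $\bar T$ be maximal among the monotone subsets of $U\times H$ containing $T$. Then $\bar T$ is nonempty valued and locally bounded on $U$. The integral*

$$I(a,b)=\int_0^1\langle\xi_t,b-a\rangle\,dt,\qquad \xi_t\in\bar T\big(a+t(b-a)\big),$$

*does not depend on the choice of the $\xi_t$ and is continuous on $U\times U$. Moreover $I(b,a)=-I(a,b)$, and*

$$\langle\xi,b-a\rangle\le I(a,b)\quad\forall\xi\in\bar T(a). \tag{2.2}$$

PROOF. Fix $x_0\in U$. Since $G$ is open and dense, $x_0$ is the midpoint of two points $y_1,y_2\in G$. Choose $r>0$ so that $T$ is nonempty valued and bounded on the closed balls of radius $r$ about $y_1$ and $y_2$. By monotonicity there is a constant $C$ such that

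$$\langle\xi,y_i+h-x\rangle\le C\qquad(i=1,2)$$

whenever $\xi\in\bar T(x)$, $\|x-x_0\|\le r/2$ and $\|h\|\le r$. Averaging over $i$ and maximizing over $h$ gives $\|\xi\|\le2C/r$. So $\bar T$ is locally bounded.

By maximality, if $\xi_k\in\bar T(x_k)$, $x_k\to x\in U$ and $\xi_k\to\xi$ weakly, then $\xi\in\bar T(x)$. Together with local boundedness and the density of $G$, this shows that $\bar T$ is nonempty valued.

For $s<t$ we have $\langle\xi_s,b-a\rangle\le\langle\xi_t,b-a\rangle$, whatever the choices made. This proves (2.2), and it shows that the integrand is uniquely determined except at countably many $t$. If $(a_k,b_k)\to(a,b)$, then the corresponding integrands are uniformly bounded for large $k$. By weak compactness and the closedness property above, they converge at every nonexceptional $t$. Hence $I$ is continuous. Antisymmetry is clear. ∎

## 3. Constancy and layered sets.

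Let $E$ be closed. By Theorem 2.2, condition (2.1) says that $f$ is locally constant off $E$. So $E$ is negligible for constancy exactly when every continuous function on an open set that is locally constant off $E$ is locally constant everywhere. This property is invariant under homeomorphisms of $H$. We now express it in terms of $E$ alone, by classical arguments of point-set topology.

DEFINITION 3.1. A closed set $E\subset H$ is *layered* if there are an open convex set $U$, points $a,b\in U$, and uncountably many pairwise disjoint sets $S\subset E\cap U$, each closed in $U$, such that $a$ and $b$ lie in different components of each $U\setminus S$.

THEOREM 3.2. *A closed set is negligible for constancy if and only if it is not layered.*

PROOF. Closures and boundaries are taken relative to $U$. Suppose that $f$ is continuous on $U$, locally constant off $E$, and that $f(a)<f(b)$. For $f(a)<t<f(b)$, the boundary of $\{f<t\}$ lies in $E\cap\{f=t\}$ and separates $a$ from $b$. Hence $E$ is layered.

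Conversely, let $E$ be layered. For each separator $S$, let $V$ be the component of $U\setminus S$ containing $a$, and let $W$ be the component of $U\setminus\bar V$ containing $b$. Then $a\notin\bar W$ and $\operatorname{bd}W\subset S$. The set $U\setminus W$ is connected, since it consists of $\bar V$ together with components of $U\setminus\bar V$, each of which has a boundary point in $\bar V$. A convex set is unicoherent: two closed connected subsets that cover it have connected intersection [11, §57]. Therefore $\operatorname{bd}W=\bar W\cap(U\setminus W)$ is connected.

Let $W$ and $W'$ arise from different separators. Their boundaries are disjoint, so $\operatorname{bd}W'$ either lies in $W$ or misses $\bar W$. In the first case the connected set $U\setminus W$ contains $a$ and misses $\operatorname{bd}W'$, whence $\overline{W'}\subset W$. In the second case the connected set $\bar W$ contains $b$ and misses $\operatorname{bd}W'$, whence $\bar W\subset W'$.

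The sets $W$ are thus linearly ordered. The least $t\in[0,1]$ with $a+t(b-a)\in\bar W$ is a strictly decreasing function of $W$. Every uncountable set of reals contains a subset ordered like the rationals. We can therefore select sets $W_q$, indexed by the rationals in $(0,1)$, with $\bar W_p\subset W_q$ for $p<q$. As in Urysohn's lemma, the function

$$f(x)=\inf\{q:x\in W_q\}\qquad(\inf\emptyset=1)$$

is continuous, with $f(b)=0$ and $f(a)=1$. A ball in $U\setminus E$ misses every $\operatorname{bd}W_q$, so $f$ is constant on it. Hence $E$ is not negligible for constancy. ∎

COROLLARY 3.3. *A closed set $E\subset R^2$ is negligible for constancy if and only if it is Suslinian.*

PROOF. A relatively closed set that separates a planar domain contains a nondegenerate continuum. Otherwise it would be zero-dimensional, and such sets do not separate planar domains [11]. So a layered set is not Suslinian.

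Conversely, suppose that $E$ contains uncountably many disjoint nondegenerate continua. After interchanging the coordinates if necessary, there are rationals $p<q$ and an integer $M$ such that uncountably many of them lie in $\{|x_2|<M\}$ and meet both lines $x_1=p$ and $x_1=q$. Let $U=(p,q)\times R$, and let $a,b$ be the points $((p+q)/2,\pm M)$. A path from $a$ to $b$ in $U$, prolonged outward by two vertical rays, separates the two lines. It must therefore meet each of these continua. Hence $E$ is layered. ∎

## 4. Convexity in the plane and off null sets.

In the next two lemmas, $E$ is a set whose closure $F$ is nowhere dense, and $f$ is a continuous function on an open convex set $U$ satisfying (1.1). By Theorem 2.2, $f$ is locally convex on $G=U\setminus F$. We apply Lemma 2.5 to the restriction $T$ of $\partial^\pi f$ to $U\setminus E$, and obtain $\bar T$ and $I$. Local convexity gives

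$$I(a,b)=f(b)-f(a)\quad\text{whenever }[a,b]\subset G. \tag{4.1}$$

The *circulation* around a closed polygon with vertices $a_0,\dots,a_N=a_0$ is $\sum_iI(a_{i-1},a_i)$. By a *plane* we mean a two-dimensional affine subspace of $H$.

LEMMA 4.1. *Let $\Pi$ be an oriented plane meeting $U$, and let $\Omega=U\cap\Pi$. There is a function $\omega\in L^2_{\rm loc}(\Omega)$ such that the circulation around each positively oriented simple closed polygon in $\Omega$ equals the integral of $\omega$ over its interior.*

PROOF. Identify $\Pi$ with $R^2$. For $x\in\Omega$, let $S(x)$ be the orthogonal projection of an element of $\bar T(x)$ onto the direction of $\Pi$. The field $S$ is monotone and locally bounded. It is continuous almost everywhere, and hence measurable. Let $S_\varepsilon=S*\rho_\varepsilon$ be its mollifications and put $\omega_\varepsilon=\operatorname{curl}S_\varepsilon$.

Fix a compact convex set $K\subset\Omega$. For small $\varepsilon$, the field $S_\varepsilon$ is monotone near $K$. The maps $\Phi_\varepsilon(x)=x+S_\varepsilon(x)$ are then injective and uniformly bounded on $K$, and the symmetric part of $D\Phi_\varepsilon$ is positive definite. The determinant of a $2\times2$ matrix is the sum of the determinants of its symmetric and skew parts. Hence $\det D\Phi_\varepsilon\ge\omega_\varepsilon^2/4$, and

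$$\int_K\omega_\varepsilon^2\le4\int_K\det D\Phi_\varepsilon=4\operatorname{area}\Phi_\varepsilon(K)\le C_K .$$

(Area bounds of this kind for monotone maps are standard; see [3].) It follows that the distributional curl $\omega$ of $S$ belongs to $L^2_{\rm loc}$, and that $\omega_\varepsilon\to\omega$ in $L^2_{\rm loc}$.

By Fubini's theorem, the line integral of $S_\varepsilon$ along $[a,b]$ is $\int\rho_\varepsilon(h)I(a-h,b-h)\,dh$. This tends to $I(a,b)$, because $I$ is continuous. Now apply Green's theorem to $S_\varepsilon$ and let $\varepsilon\to0$. ∎

In the second case of the following lemma there may be no suitable polygons that avoid $F$. We use instead polygons along which the total error in (4.1) is small.

LEMMA 4.2. *If $F\cap\Pi$ has area zero or is Suslinian, then $\omega=0$ almost everywhere.*

PROOF. By (4.1), $\omega$ has integral zero over every closed square in $\Omega\setminus F$. So $\omega=0$ almost everywhere off $F$, which settles the first case.

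Suppose that $F\cap\Pi$ is Suslinian. Define the *cost* of a segment in $\Omega$ by

$$c(a,b)=\max\big\{|I(a',b')-f(b')+f(a')|:\ a',b'\in[a,b]\big\},$$

and the cost of a polygonal path as the sum of the costs of its edges. The cost of a segment does not increase on passing to a subsegment. It is zero for segments missing $F$, and $c(a,b)\to0$ as $b\to a$.

Let $\Delta\subset\Omega$ be an open disc and let $a\in\Delta$. Let $d(x)$ be the infimum of the costs of polygonal paths in $\Delta$ from $a$ to $x$. Since $|d(x)-d(y)|\le c(x,y)$, the function $d$ is continuous, and it is locally constant off $F$. By Corollary 3.3, $d\equiv0$. Thus any two points of $\Delta$ can be joined in $\Delta$ at arbitrarily small cost.

Now fix $\varepsilon>0$, $x_0\in\Omega$ and $0<r<r'$ such that the closed disc of radius $r'$ about $x_0$ lies in $\Omega$. Let $A$ be the annulus $r<\|x-x_0\|<r'$. Using a chain of discs running once around $A$, we obtain a closed polygon in $A$ that has cost less than $\varepsilon$ and nonzero winding number about $x_0$. Among all such polygons choose one, $P$, with the fewest edges.

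We claim that $P$ is simple. It has no edge of length zero. If two adjacent edges overlapped, they could be replaced by a single subsegment of one of them. If two nonadjacent edges met, we could split $P$ at a common point into two closed polygons. Each would have fewer edges than $P$ and no greater cost, and one of them would have nonzero winding number. Both possibilities contradict minimality.

The increments of $f$ along the edges of $P$ sum to zero, so the circulation around $P$ is less than $\varepsilon$ in absolute value. The interior of $P$ contains the disc $D$ of radius $r$ about $x_0$, and lies in the disc of radius $r'$. By Lemma 4.1,

$$\Big|\int_D\omega\Big|\le\varepsilon+\int_A|\omega| .$$

Let $\varepsilon\to0$ and $r'\downarrow r$. Then $\omega$ has integral zero over every closed disc in $\Omega$, and so it vanishes almost everywhere. ∎

DEFINITION 4.3. A closed set $F\subset H$ has *small sections* if there is a dense subset of $H^3$ consisting of noncollinear triples $(a,b,c)$ whose plane meets $F$ in a set that has area zero or is Suslinian.

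Such a set is nowhere dense. Recall that a Borel set is *Haar null* if some compactly supported Borel probability measure $\mu$ vanishes on all its translates. In $R^n$ this means Lebesgue measure zero.

A closed Haar null set $F$ has small sections. Indeed, we may assume that $0\in\operatorname{supp}\mu$. For any plane $\Pi$, Fubini's theorem shows that $F\cap(\Pi+y)$ has area zero for $\mu$-almost every $y$, and hence for some arbitrarily small $y$.

THEOREM 4.4. *Let $E\subset H$ be any set whose closure has small sections. Let $f$ be continuous on an open convex set $U$ and satisfy (1.1). Then $f=g+k$, where $g$ is continuous and convex and*

$$\partial^\pi k(x)\subset\{0\}\quad\forall x\in U\setminus E .$$

*In particular, $E$ is negligible for convexity if and only if it is negligible for constancy.*

PROOF. By Lemmas 4.1 and 4.2, the identity

$$I(a,b)+I(b,c)+I(c,a)=0$$

holds for a dense set of triples in $U^3$. By continuity it holds for all of them. We now form a potential in the familiar way (compare [4]). Fix $x_0\in U$ and put $g(x)=I(x_0,x)$. Then $g$ is continuous, and by (2.2)

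$$g(y)-g(x)=I(x,y)\ge\langle\xi,y-x\rangle\quad\forall\xi\in\bar T(x).$$

Since $\bar T$ is nonempty valued, $g$ is convex and $\bar T\subset\partial g$.

Put $k=f-g$, and let $x\in U\setminus E$ and $\zeta\in\partial^\pi k(x)$. Adding the subgradient inequalities for $k$ and $g$ gives

$$\zeta+\partial g(x)\subset\partial^\pi f(x)\subset\bar T(x)\subset\partial g(x).$$

As $\partial g(x)$ is nonempty and bounded, $\zeta=0$. The last assertion follows from this decomposition and Lemma 2.3. ∎

We can now prove the main result.

THEOREM 4.5. *Let $E\subset H$ be both an $F_\sigma$ and a $G_\delta$ set. Assume that $\dim H=2$ or that $E$ is Haar null. Then the following are equivalent.*

*(a) $E$ is negligible for convexity.*

*(b) $E$ is negligible for constancy.*

*(c) $E$ contains no layered closed set.*

*When $\dim H=2$, these conditions hold if and only if $E$ is Suslinian.*

PROOF. Lemma 2.3 gives (a)$\Rightarrow$(b), and Theorem 3.2 gives (b)$\Rightarrow$(c).

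Assume (c), and let $F\subset E$ be closed. By Theorem 3.2, $F$ is negligible for constancy. It also has small sections: either it is Haar null, or $\dim H=2$ and it is Suslinian by Corollary 3.3. By Theorem 4.4, $F$ is negligible for convexity. Lemma 2.4 now yields (a).

When $\dim H=2$, condition (c) says that every closed subset of $E$ is Suslinian. It remains to see that $E$ is then Suslinian. Write $E=\bigcup_jF_j$ with $F_j$ closed. By Baire's theorem, each nondegenerate continuum in $E$ has a nonempty relatively open subset lying in some $F_j$. Such a subset contains a nondegenerate subcontinuum. An uncountable disjoint family of nondegenerate continua in $E$ would therefore produce one in some $F_j$. ∎

COROLLARY 4.6. *The following sets are negligible for convexity.*

*(a) Every closed Suslinian subset of $H$; in particular, every arc and every totally disconnected closed set.*

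*(b) The graph in $R^n$ of any continuous function on $R^{n-1}$.*

PROOF. A set as in (a) has small sections. It is negligible for constancy, as one sees by restricting a function to planes and applying Corollary 3.3. A graph as in (b) has measure zero. It is the image of a hyperplane under a homeomorphism of $R^n$, and so it is negligible for constancy. In both cases Theorem 4.4 applies. ∎

The same sets govern two further criteria. We write

$$\underline Df(x;v)=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}$$

for the lower Dini derivate.

COROLLARY 4.7. *Under the assumptions of Theorem 4.5, conditions (a)–(c) are equivalent to each of the following statements about continuous functions $f$ on open convex sets $U$.*

*(d) If $\underline Df(x;y-x)\le-\underline Df(y;x-y)$ for all $x,y\in U\setminus E$, then $f$ is convex.*

*(e) If $f$ is Fréchet differentiable at the points of $U\setminus E$, and $\|f'(x)-f'(y)\|\le C\|x-y\|$ for all $x,y\in U\setminus E$, then both properties hold throughout $U$.*

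PROOF. Assume (a). Since $\langle\xi,v\rangle\le\underline Df(x;v)$ for $\xi\in\partial^\pi f(x)$, the hypothesis of (d) implies (1.1). Under the hypothesis of (e), both functions $\frac C2\|\cdot\|^2\pm f$ satisfy (1.1) and are therefore convex. As is well known, this means that $f$ has a derivative that is Lipschitz of rank $C$.

Conversely, (d) and (e) each force $E$ to have empty interior. If (c) fails, Theorem 3.2 provides a nonconstant continuous function that is locally constant off a closed subset of $E$. It satisfies the hypotheses of (d) and (e). Being nonconstant and locally constant on a dense set, it is neither convex nor continuously differentiable. ∎

We next compare convexity with the Lipschitz criterion [8, Theorem 3.6]. Call $E$ *negligible for the Lipschitz condition* if, for every $C\ge0$, a continuous function on an open convex set is Lipschitz of rank $C$ whenever its proximal subgradients off $E$ have norm at most $C$.

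PROPOSITION 4.8. *In $R^n$, $n\ge2$, every set that is negligible for the Lipschitz condition is negligible for convexity. The converse fails, even for compact sets.*

PROOF. Let $E$ be negligible for the Lipschitz condition, so that it has empty interior, and let $f$ satisfy (1.1). The points of $U\setminus E$ at which $\partial^\pi f\ne\emptyset$ are dense. Otherwise $f$ would be constant on a ball free of such points (take $C=0$), which is absurd.

Let $\bar T$ be a maximal monotone extension of the restriction of $\partial^\pi f$ to $U\setminus E$. It is locally bounded on $U$, so $f$ is locally Lipschitz. Suppose that $\bar T$ is single valued and continuous at $x$, with value $p$. For each $\varepsilon>0$, the hypothesis on $E$ shows that $f-\langle p,\cdot\rangle$ is Lipschitz of rank $\varepsilon$ near $x$. Hence $f'(x)=p$. Thus $f'$ is monotone on a set of full measure, and mollification shows that $f$ is convex.

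For the converse, let $K\subset R$ be a Cantor set of positive measure. Then $K^n$ is negligible for convexity by Corollary 4.6. Let $\varphi(t)$ be the measure of $K\cap(-\infty,t]$. The function $\sum_i\varphi(x_i)$ is locally Lipschitz of rank $\sqrt{n-1}$ off $K^n$, but its gradient has norm $\sqrt n$ almost everywhere on $K^n$. ∎

REMARK 4.9. In Theorem 4.5 it is not enough to assume that $E$ is $F_\sigma$, or that it is $G_\delta$. Benoist [7] constructed a Lipschitz function $\varphi$ on $R$ whose proximal subgradient is empty outside a countable set $D$. The function $\sum_i\varphi(x_i)$ on $R^n$ has no proximal subgradient outside $D^n$, and it is neither convex nor constant. So the countable set $D^n$ is not negligible in either sense. Neither is $D_1^n$, where $D_1\supset D$ is a $G_\delta$ set of measure zero. Both sets are null and totally disconnected.

## 5. Sets of positive measure in dimension three and higher.

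In this section we show that the equivalence of convexity and constancy in Theorem 4.5 fails for general closed sets when $\dim H\ge3$. This will follow from an approximation theorem.

THEOREM 5.1. *Let $n\ge3$ and $\delta>0$. Let $g\in C^\infty(R^n)$, and suppose that $g'$ has compact support contained in an open set $W$. Then there are a compact set $E\subset W$ and a function $u:R^n\to R$ with the following properties.*

*(a) $V\setminus E$ is nonempty and connected for every nonempty connected open set $V$.*

*(b) $|u-g|\le\delta$, and $u$ is Lipschitz of rank $\sup\|g'\|+\delta$.*

*(c) $u$ is $C^\infty$ off $E$, and for all $x,y\notin E$,*

$$\|u'(x)\|\le\delta,\qquad\|u'(x)-u'(y)\|\le\delta\|x-y\| .$$

We shall make the gradient of $u$ agree with a slowly varying field $S$ on a growing union of thin tubes. The tubes follow curves orthogonal to the error $S-u'$. Prescribing a gradient on a large set recalls Alberti's theorem [2]. The use of logarithmic cutoffs, repeated until a dense open set is filled, is in the spirit of Gromov's local flexibility as developed by Bär and Hanke [5].

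The curves come from the Chow–Rashevskii theorem [1, Chapter 5], which we use in the following form. Suppose that smooth vector fields $X_i$ on a connected open set, together with their iterated Lie brackets, span $R^n$ at every point. Then any two points can be joined by finitely many integral arcs of the fields $\pm X_i$.

LEMMA 5.2. *Let $n\ge3$, let $\alpha$ be a smooth vector field on $R^n$, and let $B_1,B_2$ be disjoint open balls in an open ball $B$. There are polynomial fields $P$ of degree at most two, with arbitrarily small coefficients, for which some smooth embedded arc $\gamma$ in $B$ runs from $B_1$ to $B_2$ and satisfies*

$$\langle(\alpha+P)(\gamma),\gamma'\rangle=0 .$$

PROOF. For a field $\beta$, which we also regard as a 1-form, put

$$h=\beta_1(\partial_2\beta_3-\partial_3\beta_2)+\beta_2(\partial_3\beta_1-\partial_1\beta_3)+\beta_3(\partial_1\beta_2-\partial_2\beta_1),\qquad X=\beta_1\partial_2-\beta_2\partial_1 .$$

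Let $L=[a,b]$ be the segment joining the centers of $B_1$ and $B_2$. We first show that for almost every $P$, the field $\beta=\alpha+P$ satisfies

$$(\beta_1,\beta_2)\ne(0,0),\qquad(h,Xh)\ne(0,0) \tag{5.1}$$

at every point of $L$.

These are conditions on the 2-jet of $\beta$. The first fails on a subspace of codimension two in the space of 2-jets. The function $h$ involves no second derivatives, and its coefficients of $\partial_2\beta_3$ and $\partial_1\beta_3$ are $\beta_1$ and $-\beta_2$. The coefficients of $\partial_2^2\beta_3$ and $\partial_1^2\beta_3$ in $Xh$ are $\beta_1^2$ and $\beta_2^2$. So where the first condition holds, the second fails on a submanifold of codimension two.

For each point $x$ and each 2-jet there is exactly one $P$ for which $\alpha+P$ has that jet at $x$, and $P$ depends smoothly on these data. Since $L$ is one-dimensional, the fields $P$ that violate (5.1) somewhere on $L$ form a set of measure zero.

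Fix any other $P$. Then (5.1) holds on an open convex neighborhood $N\subset B$ of $L$. We claim that the sections of the hyperplane field $\mathcal D=\ker\beta$ and their iterated brackets span $R^n$ at each $x\in N$. For sections $Y,Y'$ we have $\beta([Y,Y'])=-d\beta(Y,Y')$. So the claim holds unless $d\beta$ vanishes on $\mathcal D(x)$.

Suppose that it does. Near $x$, choose smooth fields $Y_1,Y_2$ with values in $R^3\times\{0\}$ whose cross product is $(\beta_1,\beta_2,\beta_3)$. They are sections of $\mathcal D$, and $d\beta(Y_1,Y_2)=h$. Hence $h(x)=0$, and $Y=[Y_1,Y_2]$ satisfies $\beta(Y)=-h$ and $Y(x)\in\mathcal D(x)$. Since $X$ is a section of $\mathcal D$, at $x$ we get

$$\beta([X,Y])=X(\beta(Y))-d\beta(X,Y)=-Xh\ne0 .$$

This proves the claim.

As $N$ is convex, $\mathcal D$ has a smooth frame $X_1,\dots,X_{n-1}$ on $N$. By the Chow–Rashevskii theorem, $a$ is joined to $b$ in $N$ by consecutive integral arcs $\Gamma_1,\dots,\Gamma_m$ of the fields $\pm X_i$. After subdivision we may assume that each is embedded.

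We remove loops as follows. From the current point, follow the arc of largest index that contains it, until an arc of larger index is first met or the end of $\Gamma_m$ is reached; then repeat. This yields an injective path $c:[0,\ell]\to N$ from $a$ to $b$, and a partition $0=t_0<\dots<t_p=\ell$, such that

$$c'=Q_j(c)\ \text{ on }(t_{j-1},t_j),\qquad Q_j\in\{\pm X_1,\dots,\pm X_{n-1}\}.$$

Injectivity excludes $Q_{j+1}=-Q_j$. So consecutive fields are either equal or pointwise independent.

It remains to round the corners. Let $(\lambda_j)$ be a smooth partition of unity on $[0,\ell]$, with $\lambda_j$ supported within distance $\varepsilon$ of $[t_{j-1},t_j]$. Solve

$$\gamma'=\sum_j\lambda_j(t)Q_j(\gamma),\qquad\gamma(0)=a .$$

The solution is smooth and tangent to $\mathcal D$. By Gronwall's inequality, it exists on $[0,\ell]$ for small $\varepsilon$ and tends uniformly to $c$ as $\varepsilon\to0$.

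For each $t$, some linear functional is positive on the one or two vectors $Q_j(c(t))$ with $t\in[t_{j-1},t_j]$. By compactness there is $r>0$ such that, for all small $\varepsilon$, the curve $\gamma$ has nonzero velocity and is injective on every interval of length $r$. Uniform convergence to the injective path $c$ excludes $\gamma(s)=\gamma(t)$ when $|s-t|\ge r$. Hence for small $\varepsilon$ the arc $\gamma$ is embedded, lies in $B$, and ends in $B_2$. ∎

Fix $\delta>0$. Call a triple $(u,S,Z)$ *admissible* if

(i) $u$ is a smooth function on $R^n$, and $S$ is a smooth compactly supported vector field with $\sup\|DS\|<\delta$ in the operator norm;

(ii) $Z$ is a closed set with bounded complement, and the error $\alpha=S-u'$ vanishes on a neighborhood of $Z$.

The support of $\alpha$ is then compact and disjoint from $Z$. So there is a smooth function $\psi:R^n\to[0,1]$ such that

$$\psi=1\text{ on }\operatorname{supp}\alpha,\qquad\operatorname{supp}\psi\text{ is compact and disjoint from }Z. \tag{5.2}$$

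The next lemma removes the error near an arc with arbitrarily little increase in $\sup\|DS\|$. This is what allows the step to be repeated infinitely often.

LEMMA 5.3. *Let $(u,S,Z)$ be admissible, with error $\alpha$, and let $\eta>0$. Let $\gamma$ be a smooth embedded arc with $\langle\alpha(\gamma),\gamma'\rangle=0$, and let $\Gamma$ be a compact subarc containing neither endpoint. Then there is an admissible triple $(\tilde u,\tilde S,\tilde Z)$, with error $\tilde\alpha$, such that $Z\subset\tilde Z$, $\Gamma\subset\operatorname{int}\tilde Z$, $(\tilde u,\tilde S)=(u,S)$ on $Z$, and everywhere*

$$|\tilde u-u|\le\eta,\qquad\|\tilde S-S\|\le\eta,\qquad\|\tilde\alpha\|\le\|\alpha\|+\eta .$$

PROOF. Parametrize $\gamma$ by arclength $s\in[0,\ell]$, and put $\tau=\gamma'$. Write $DS(\gamma)\tau=\lambda\tau+w$ with $w\perp\tau$, and define the symmetric matrix

$$M_0=\lambda(2\tau\otimes\tau-\mathrm{Id})+\tau\otimes w+w\otimes\tau .$$

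Then $M_0\tau=DS(\gamma)\tau$. On a two-dimensional subspace containing $\tau$ and $w$, the eigenvalues of $M_0$ are $\pm(\lambda^2+\|w\|^2)^{1/2}$. On the orthogonal complement, $M_0=-\lambda\,\mathrm{Id}$. Hence $\|M_0\|\le\|DS(\gamma)\|$.

With $\psi$ as in (5.2), set

$$M(s)=\psi(\gamma)M_0+\big(1-\psi(\gamma)\big)DS(\gamma).$$

Wherever $\psi\ne1$ we have $DS=D^2u$. So $M$ is symmetric, and

$$M\tau=DS(\gamma)\tau,\qquad\|M\|\le\sup\|DS\| . \tag{5.3}$$

In a thin tube about the arc, use the coordinates $x=\gamma(s)+z$, where $0<s<\ell$ and $z\perp\tau(s)$. Define

$$\varphi(x)=\langle\alpha(\gamma(s)),z\rangle+\tfrac12\big\langle\big(M(s)-D^2u(\gamma(s))\big)z,z\big\rangle .$$

Along $\gamma$ we have $\varphi=0$ and, because $\alpha\perp\tau$, also $\varphi'=\alpha$. Thus $(u+\varphi)'=S$ along $\gamma$. Differentiating in $s$ gives $D^2(u+\varphi)\tau=M\tau$ there. By the definition of $\varphi$, the symmetric matrices $D^2(u+\varphi)$ and $M$ also have the same quadratic form on $\tau^\perp$. They are therefore equal along $\gamma$.

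Put $v=\varphi'-\alpha=(u+\varphi)'-S$. Uniformly for $s$ in compact subsets of $(0,\ell)$, we obtain

$$|\varphi|+\|v\|=O(\|z\|),\qquad Dv(x)=M(s)-DS(x)+O(\|z\|). \tag{5.4}$$

Fix a smooth $\kappa:(0,\ell)\to[0,1]$ with compact support that equals $1$ near the parameter interval of $\Gamma$. For small $\varepsilon>0$, choose a smooth $\rho:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $t|\rho'(t)|\le\varepsilon$. This is possible because $\int_0^\varepsilon dt/t=\infty$. The cutoff $\chi(x)=\kappa(s)\rho(\|z\|)$ then satisfies $\|z\|\,\|\chi'\|=O(\varepsilon)$. Define

$$\tilde u=u+\chi\varphi,\qquad\tilde S=S+\chi v .$$

By (5.4) both changes are $O(\varepsilon)$, and

$$\tilde\alpha=(1-\chi)\alpha-\varphi\chi'=(1-\chi)\alpha+O(\varepsilon),$$

$$D\tilde S=(1-\chi)DS+\chi M+O(\varepsilon).$$

In view of (5.3), the required estimates and the bound $\sup\|D\tilde S\|<\delta$ hold for small $\varepsilon$.

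Near $\Gamma$ we have $\chi\equiv1$, so $\tilde\alpha=0$ there. If $\psi(\gamma(s))=0$, then $\alpha(\gamma(s))=0$ and $M(s)=D^2u(\gamma(s))$, so $\varphi$ vanishes on the whole normal disc at $s$. Since $\operatorname{supp}\psi$ is at positive distance from $Z$, both changes vanish on a neighborhood of $Z$ when $\varepsilon$ is small. We take $\tilde Z$ to be the union of $Z$ and a small closed neighborhood of $\Gamma$. ∎

PROOF OF THEOREM 5.1. Choose a closed set $Z_0$ that is disjoint from $\operatorname{supp}g'$ and whose interior contains the complement of a compact subset of $W$. Then $(u_0,S_0,Z_0)=(g,0,Z_0)$ is admissible.

Call an open ball *rational* if its center and radius are rational. Enumerate the triples $(B,B_1,B_2)$ of rational balls in which $B_1$ and $B_2$ are disjoint subsets of $B$.

Suppose that $(u_{k-1},S_{k-1},Z_{k-1})$ has been constructed, with error $\alpha_{k-1}$, and choose $\psi$ as in (5.2). Apply Lemma 5.2 to $\alpha_{k-1}$ and the $k$th triple of balls, and replace $S_{k-1}$ by $S_{k-1}+\psi P$. For small $P$ the triple remains admissible. Its error is now $\psi(\alpha_{k-1}+P)$, which is orthogonal to the arc given by the lemma. Apply Lemma 5.3 with a subarc that still joins $B_1$ to $B_2$.

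Taking $P$ and $\eta$ small enough, we obtain an admissible triple $(u_k,S_k,Z_k)$ with the following properties. The set $Z_k$ contains $Z_{k-1}$, and its interior contains an arc in $B$ from $B_1$ to $B_2$. The function and the field are unchanged on $Z_{k-1}$. Finally,

$$|u_k-u_{k-1}|,\quad\|S_k-S_{k-1}\|,\quad\|\alpha_k\|-\|\alpha_{k-1}\|\ \le\ 2^{-k-1}\delta .$$

Hence $u_k\to u$ and $S_k\to S$ uniformly, where $\|S\|\le\delta$ and $S$ is Lipschitz of rank $\delta$. We have $|u-g|\le\delta$ and

$$\|u_k'\|\le\|S_k\|+\|\alpha_k\|\le\|g'\|+\delta,$$

which proves (b). Let $G=\bigcup_k\operatorname{int}Z_k$ and $E=R^n\setminus G$. Then $E$ is a compact subset of $W$. On $\operatorname{int}Z_k$ we have $u=u_k$ and $u'=S_k=S$, which proves (c).

The open set $G$ meets every rational ball, so it is dense. Let $B$ be a rational ball. Two distinct points of $G\cap B$ lie in disjoint rational balls contained in $G\cap B$, and these balls are joined by an arc in $G\cap B$. So $G\cap B$ is connected.

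Now let $V$ be open and connected, and suppose that $G\cap V$ is the union of two disjoint nonempty open sets. Their closures cover $V$, so they have a common point in $V$. A small rational ball about this point then meets $G$ in a disconnected set, which is impossible. This proves (a). ∎

COROLLARY 5.4. *If $\dim H\ge3$, there is a closed nowhere dense set $E\subset H$ that separates no connected open set, and is thus negligible for constancy, but is not negligible for convexity. In fact some nonconvex locally Lipschitz function on $H$ is smooth off $E$ and has a monotone gradient there.*

*If $H=R^n$, then $E$ can be chosen compact and of arbitrarily small measure, and some homeomorphism of $R^n$ carries $E$ onto a set that is negligible for convexity.*

PROOF. First let $H=R^n$. Choose a smooth $g$ that equals $1$ on the unit ball and $0$ outside a slightly larger ball of radius less than $2$. Let $W$ be a thin shell containing $\operatorname{supp}g'$. Apply Theorem 5.1 with $\delta<1/4$, and put

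$$f=u+\frac\delta2\|\cdot\|^2 .$$

By (c), the gradient of $f$ is monotone off $E$. For a unit vector $e$, however,

$$f(\pm2e)\le3\delta<1-\delta\le f(0),$$

so $f$ is not convex. By (a), $E$ is negligible for constancy.

By a theorem of Oxtoby and Ulam [14], a set of first category in a cube is carried onto a null set by some homeomorphism of the cube. Apply this to a cube containing $E$, and extend the homeomorphism radially to $R^n$. The image of $E$ is closed, null and negligible for constancy. By Theorem 4.5 it is negligible for convexity.

If $H$ is infinite dimensional, write $H=R^3\times H'$. Take the set $E\times H'$ and the function $(x,y)\mapsto f(x)$, with $E$ and $f$ constructed in $R^3$. The complement of $E\times H'$ is dense and meets each product of open balls in a connected set. The last paragraph of the preceding proof then shows that $E\times H'$ separates no connected open set. ∎

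REMARK 5.5. For arbitrary subsets of $R^n$, negligibility satisfies the implications

$$\text{Lipschitz condition}\ \Longrightarrow\ \text{convexity}\ \Longrightarrow\ \text{constancy}.$$

Among closed sets, the first implication is strict for every $n\ge2$. The second is an equivalence for $n=2$ and is strict for $n\ge3$. We have not characterized the closed sets of positive measure that are negligible for convexity when $n\ge3$. Theorem 4.4 and Proposition 4.8 give sufficient conditions, and Corollary 5.4 shows that a necessary and sufficient condition cannot be topological. We also have no geometric characterization for sets that are not both $F_\sigma$ and $G_\delta$.
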